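# The Conditioning of Shor's R-algorithm on Quadratics under Random Line Search Errors

Claude

*Autonomous unpublished manuscript*

**Key words:** Shor's r-algorithm, space dilation, condition number, rate of convergence, controllability, geometric ergodicity.

**AMS 2020 Subject Classification:** 90C30, 65K05, 60J05

**Abstract**

On a strictly convex quadratic $f$ with minimum value zero, Shor's r-algorithm takes steepest descent steps for a sequence of transformed Hessians $A_k$. Burke, Lewis and Overton conjectured that, with an exact line search, the condition numbers $\kappa(A_k)$ stay bounded and eventually obey a bound independent of the problem. We determine what happens when the exact steps carry independent, identically distributed relative errors, whose density on $(-1,1)$ is bounded, and bounded below near zero. The errors may be arbitrarily small. Fix a dimension $n\ge2$ and a dilation parameter in $(0,1)$, and suppose the Krylov space of the starting point is $\mathbf R^n$. Then the distribution of $\kappa(A_k)$ converges to a limit that has finite moments and does not depend on the problem. Nonetheless $\kappa(A_k)$ is almost surely unbounded: the upper limit of $\log\kappa(A_k)/\sqrt{\log k}$ is a positive finite constant. Furthermore, $f(x_k)^{1/k}$ converges almost surely to the same number for all such problems. For the exact line search, we prove the conjectured bound for runs from such points that keep away from a certain resonance, and show that for $n\ge3$ some of these points violate it.

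## 1 Introduction

Shor's r-algorithm [Sho85, Section 3.6] is a variable metric method that dilates the space along the difference of successive gradients. It has a good record on nonsmooth problems [KK00], but its metric is poorly understood even on quadratics. A parameter $\gamma$ sets the strength of the dilation, and the extreme values $0$ and $1$ give steepest descent and conjugate gradients.

Burke, Lewis and Overton [BLO08] observed that on quadratics the metric seems to correct itself: the condition number of the transformed Hessian falls and then fluctuates around a moderate level. For an exact line search, they conjectured that it stays bounded (their Conjecture 2.2), and that its upper limit has a bound depending only on $\gamma$ and the dimension $n$ (Conjecture 2.3). They proved boundedness for $n=2$ and $\gamma=1/2$. Guo and Lewis [GL18] later studied Shor updates experimentally, including a randomized version, and rate estimates are available for a related rank-two method [TKK24]. Neither work determines the long-run behaviour of the metric.

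This paper determines that behaviour, in every dimension, when the line search has random errors, however small. For generic data the stronger conjecture then holds in distribution, while the weaker one fails with probability one. The failure is too slow for experiments to reveal easily, since the peaks of the logarithm of the condition number grow like $\sqrt{\log k}$. The algorithm also forgets the quadratic entirely: its asymptotic rate exists and is the same for all generic problems of a given dimension.

Two deterministic facts underlie these results. The first is an energy inequality, showing that ill-conditioning can persist only if a certain shift repeatedly comes close to an eigenvalue. The second is that the exact iteration locally preserves a volume. From this we deduce that arbitrarily small errors can always produce such a resonance, and can then steer the iteration close to any state.

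Several of our tools have precedents. Tracking spectral weights goes back to Akaike's study of steepest descent [Aka59], and random relaxation of exact steps was studied in [RS02]. Potential functions explain the self-correction of BFGS [BN89]. The use of an invariant volume to prove controllability is classical [Lob74]. Auger and Hansen [AH16] derive exact convergence rates from normalized Markov chains, and [GWAH24] proves irreducibility of such a chain for CMA-ES by control arguments.

## 2 Shor's r-algorithm

Fix $\gamma\in(0,1)$ and put $\ell=-2\log(1-\gamma)>0$. Starting from $x_0\ne0$ and $B_0=I$, the algorithm computes

$$\begin{aligned}x_{k+1}&=x_k-t_kB_kB_k^T\nabla f(x_k)\\ r_{k+1}&=B_k^T(\nabla f(x_{k+1})-\nabla f(x_k))\quad\text{normalized}\\ B_{k+1}&=B_k(I-\gamma r_{k+1}r_{k+1}^T).\end{aligned}$$

Our standing assumption is the following.

**Convex quadratic:** $f(x)=\frac12x^TAx$, where $A$ is $n$-by-$n$, symmetric and positive definite.

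The transformed Hessian is $A_k=B_k^TAB_k$, and $\kappa$ denotes the spectral condition number. Write $t_k=(1+\eta_k)t_k^*$, where $t_k^*$ is the exact minimizing step, and call $\eta_k$ the *error*. Sections 3 and 4 are deterministic. For the main theorem we add one more assumption.

**Random line search:** The errors are independent, with a common bounded density on $(-1,1)$ that is bounded away from zero on some interval $(-\epsilon,\epsilon)$.

The uniform distribution on any interval $(-\epsilon,\epsilon)\subset(-1,1)$ is an example. The *grade* of $x_0$ is the dimension of $\operatorname{span}\{x_0,Ax_0,A^2x_0,\ldots\}$. It equals $n$ for generic data.

**Theorem 2.1** *Assume a random line search. There are numbers $\varrho_m\in(0,1)$ for $m\ge1$, and probability distributions $\nu_n$ and numbers $\sigma_n$ for $n\ge2$, depending only on their index, on $\gamma$ and on the error distribution, such that the following hold for every $A$ and every $x_0$ of grade $m$.*

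*(a) If $m=n\ge2$, the distribution of $\log\kappa(A_k)$ converges geometrically to $\nu_n$ in total variation, and $\mathbf E\,\kappa(A_k)^s\to\int e^{sL}\,d\nu_n(L)<\infty$ for all $s>0$. As $L\to\infty$,*

$$\exp\Big(-\frac{n-1+o(1)}{2\ell}L^2\Big)\;\le\;\nu_n(L,\infty)\;\le\;\exp\Big(-\frac{1+o(1)}{8\ell}L^2\Big).$$

*(b) If $m=n\ge2$, then almost surely*

$$\limsup_k\frac{\log\kappa(A_k)}{\sqrt{\log k}}=\sigma_n,\qquad\text{where}\quad\sqrt{\frac{2\ell}{n-1}}\le\sigma_n\le\sqrt{8\ell}.$$

*(c) If $m<n$, then $\frac1k\log\kappa(A_k)\to\ell/m$ almost surely.*

*(d) In all cases, $f(x_k)^{1/k}\to\varrho_m$ almost surely.*

Note that the bounds on $\sigma_n$ do not involve the size of the errors.

We begin by changing variables. Let

$$M_k=(A^{1/2}B_kB_k^TA^{1/2})^{-1},\qquad y_k=A^{1/2}x_k,\qquad d_k=M_k^{-1}y_k.$$

Then $\kappa(M_k)=\kappa(A_k)$, which we abbreviate to $\kappa_k$, and $f(x_k)=\frac12\|M_kd_k\|^2$. Since $y_{k+1}=y_k-t_kd_k$, the exact step is $t_k^*=d_k^TM_kd_k/\|d_k\|^2$. The vector $r_{k+1}$ is parallel to $B_k^TA^{1/2}d_k$, and $(I-\gamma rr^T)^2=I-(1-e^{-\ell})rr^T$ for unit $r$. The Sherman–Morrison formula therefore gives

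$$M_{k+1}=M_k+(e^\ell-1)\frac{d_kd_k^T}{d_k^TM_k^{-1}d_k}.$$

Together with $M_{k+1}d_{k+1}=(M_k-t_kI)d_k$, this puts the algorithm in the following form.

**Shifted iteration** *Given a pair $(M,d)$, with $M$ positive definite and $d\ne0$, and an error $\eta\in[-1,1]$, let $v=d/\|d\|$ and compute*

$$\left\{\begin{array}{rcl}c&=&(e^\ell-1)/(v^TM^{-1}v)\\ M_+&=&M+cvv^T\\ \tau&=&c+(1+\eta)\,v^TMv\\ d_+&=&(I-\tau M_+^{-1})d.\end{array}\right.$$

Every pair is the initial pair for some $A$ and $x_0$. We call the passage from $(M,d)$ to $(M_+,d)$ the *dilation*, and $\tau$ the *shift*. An exact step has $\tau=v^TM_+v$. The eigenvalues of $M$ are written $\mu_1\le\cdots\le\mu_n$, and those of $M_+$ are written $\mu_i^+$.

Let $\mathcal K$ be the Krylov space of $(M,d)$, whose dimension is the *grade* of the pair, and let

$$K(M,d)=\big|\det[d,Md,\ldots,M^{n-1}d]\big|.$$

The pair is *cyclic* if its grade is $n$, or equivalently $K\neq0$. The eigenvalues of $M$ on $\mathcal K$ are *active*. They are distinct, and $d$ has a nonzero component along each of their eigenvectors in $\mathcal K$. The eigenvalues on $\mathcal K^\perp$, those with an eigenvector orthogonal to $d$, are *dormant*. A step is *resonant* if $\tau$ is an active eigenvalue of $(M_+,d)$.

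**Proposition 2.2** *Every step satisfies*

$$\det M_+=e^\ell\det M,\qquad M\preceq M_+\preceq e^\ell M,\qquad v^TM_+^{-1}v=e^{-\ell}v^TM^{-1}v,\tag{2.1}$$

$$\frac{\partial\log\tau}{\partial\eta}\ge\frac1{e^\ell+1},\tag{2.2}$$

$$\eta^2\le f_+/f\le1,\quad\text{with } f_+<f\text{ if }|\eta|<1,\tag{2.3}$$

$$K(M_+,d)=K(M,d),\qquad K(M_+,d_+)=K(M,d)\prod_i|1-\tau/\mu_i^+|.\tag{2.4}$$

*A nonresonant step preserves $\mathcal K$, and a resonant step lowers the grade by one. A run starting at grade $m<n$ acts on its initial Krylov space as the iteration in dimension $m$, and leaves $M$ unchanged on the orthogonal complement. For such a run there is a constant $a$ with*

$$\log\kappa_k\ge|a+k\ell/m|.\tag{2.5}$$

**Proof** We have $M^{-1/2}M_+M^{-1/2}=I+(e^\ell-1)uu^T$, where $u$ is $M^{-1/2}v$ normalized. This gives (2.1). The Cauchy–Schwarz inequality gives $c\le(e^\ell-1)v^TMv$, whence (2.2). The identity $f_+/f=1-(1-\eta^2)(v^TMv)^2/\|Mv\|^2$ gives (2.3).

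By induction, $M_+^jd-M^jd$ lies in the span of $d,\ldots,M^{j-1}d$, so the dilation preserves $\mathcal K$ and $K$. It does not change $M$ on $\mathcal K^\perp$. The shift then multiplies the components of $d$ in an eigenbasis of $M_+$ by the numbers $1-\tau/\mu_i^+$. This proves (2.4) and the statements about Krylov spaces. For (2.5), compare the mean logarithms of the eigenvalues on the initial Krylov space and on its complement. The first grows by $\ell/m$ per step and the second is constant. □

By (2.1), the dilation is a diffeomorphism, inverted by replacing $\ell$ with $-\ell$.

For a given error, the iteration commutes with the group $G$ of maps $(M,d)\mapsto(aQMQ^T,bQd)$, where $a,b>0$ and $Q$ is orthogonal. The orbit of a cyclic pair is its *state*. It is described by the eigenvalues $\mu_1<\cdots<\mu_n$, scaled to have product one, and by the *weights* $w_i>0$, the squared components of $v$ in an eigenbasis. For $n\geq2$, the states form a connected manifold $\mathcal X$ of dimension $2n-2$, with coordinates $\log(\mu_i/\mu_n)$ and $\log(w_i/w_n)$ for $i<n$. By *volume* we mean Lebesgue measure in these coordinates. We write $T_\eta$ for the map on states induced by a nonresonant step with error $\eta$.

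## 3 Self-correction

From now on $n\ge2$ unless stated otherwise. A small Krylov determinant warns that some direction is nearly hidden from the dilations, so that the conditioning may deteriorate later. We therefore combine it with the present spread of the spectrum. For a cyclic pair, define

$$\hat K=\frac{K(M,d)\,(\det M)^{(3-n)/2}}{\|Md\|^n},\qquad V=\sum_i\Big(\log\mu_i-\frac1n\log\det M\Big)^2,\qquad\mathcal E=\frac n{4\ell}V-\log\hat K.$$

All three depend only on the state. We call $\mathcal E$ the *energy*.

If $\det M=1$ and $y=Md$ is a unit vector, then in an eigenbasis

$$\hat K=\prod_i|y_i|\prod_{i<j}(\mu_j-\mu_i)\le\kappa^{n(n-1)/2}.$$

Since $V\ge\frac12(\log\kappa)^2$, we obtain

$$\mathcal E\ge\frac n{8\ell}(\log\kappa)^2-\frac{n^2}2\log\kappa.\tag{3.1}$$

On a sublevel set of $\mathcal E$, then, $\kappa$ is bounded above and $\hat K$ is bounded away from zero. These sets are therefore compact in $\mathcal X$.

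We measure the distance of a step from resonance by

$$\delta=\min_i\frac{|\tau-\mu_i^+|}{\max\{\tau,\mu_i^+\}}=\min_i\big(1-e^{-|\log\tau-\log\mu_i^+|}\big).$$

**Proposition 3.1** *There is a constant $C_0=C_0(n,\gamma)$ such that every nonresonant step from a cyclic pair satisfies*

$$\mathcal E_+\le\mathcal E+C_0+n\log\frac1\delta-\frac12\log\kappa_+-\frac n2\log\frac f{f_+}.$$

**Proof** Scale so that $\det M_+=1$. We have $\mu_i\le\mu_i^+$. By the formulas for the determinant and trace of $M_+$, the sum of the measures $dz/(\ell z)$ on the intervals $(\mu_i,\mu_i^+)$ is a probability measure with mean $c/\ell$. Jensen's inequality and $c\le\tau$ give

$$V_+-V=\frac{\ell^2}n+\sum_i\int_{\mu_i}^{\mu_i^+}2\log z\,\frac{dz}z\le\frac{\ell^2}n+2\ell\log\frac\tau\ell.$$

Put $z_i=\tau/\mu_i^+$, so that $n\log\tau=\sum_i\log z_i$. By (2.1) and (2.4),

$$\log\hat K_+-\log\hat K=\frac{(3-n)\ell}2+\sum_i\log|1-z_i|+\frac n2\log\frac f{f_+}.$$

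Hence, for a suitable $C_0$,

$$\mathcal E_+-\mathcal E\le C_0+\sum_i\log\frac{\sqrt{z_i}}{|1-z_i|}-\frac n2\log\frac f{f_+}.$$

The $i$th summand is at most $\log(1/\delta)-\frac12|\log z_i|$, and $\sum_i|\log z_i|\ge\log\kappa_+$. □

Away from resonance, a large condition number thus lowers the energy. The energy can also be large because $\hat K$ is small, and that case requires several steps.

**Proposition 3.2** *For every $b>0$ there are $N$ and $\mathcal E_*$, depending only on $b$, $n$ and $\gamma$, such that any $N$ nonresonant steps from a cyclic pair with $\mathcal E_0\ge\mathcal E_*$ satisfy*

$$\mathcal E_N\le\mathcal E_0-bN+n\sum_{k<N}\log\frac1{\delta_k}.$$

**Proof** Choose $N$ so that $\ell(N^2-1)/(8n)>(b+C_0)N$. By Proposition 3.1, it suffices to show that the sum of nonnegative terms

$$J=\sum_{k=1}^N\Big(\frac12\log\kappa_k+\frac n2\log\frac{f_{k-1}}{f_k}\Big)$$

is at least $(b+C_0)N$ whenever $\mathcal E_0$ is large enough.

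Otherwise there is a sequence of runs with $\mathcal E_0\to\infty$ and $J<(b+C_0)N$. Along it, $\kappa_0\le e^\ell\kappa_1$ is bounded, so $\hat K_0\to0$. Normalize by $\det M_0=\|M_0d_0\|=1$, and take a subsequence on which the initial pairs and the errors converge. The limiting pair has grade $m<n$. Since $f_N/f_0$ stays away from zero, the limiting run is defined for all $N$ steps, and by continuity it has $J\le(b+C_0)N$. But (2.5) gives

$$J\ge\frac12\sum_{k=1}^N\Big|a+\frac{k\ell}m\Big|\ge\frac{\ell(N^2-1)}{8m},$$

contradicting the choice of $N$. □

We deduce the bound in Conjecture 2.3 of [BLO08] for runs that keep away from resonance, whether or not the line search is exact.

**Corollary 3.3** *Suppose a finite or infinite run starts from a cyclic pair and has $\delta_k\ge\bar\delta>0$ at every step. Then its energy is bounded in terms of $\mathcal E_0$, $n$, $\gamma$ and $\bar\delta$. If the run is infinite, then $\limsup_k\kappa(A_k)$ is bounded in terms of $n$, $\gamma$ and $\bar\delta$ alone.*

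**Proof** Each step raises the energy by at most $C_1=|C_0|+n\log(1/\bar\delta)$. Proposition 3.2 with $b=1+n\log(1/\bar\delta)$ gives $\mathcal E_{k+N}\le\max\{\mathcal E_k-N,\ \mathcal E_*+NC_1\}$. Both claims follow, the second by (3.1). □

## 4 Resonance

One might hope that a run with small errors could be trapped in a region far from resonance. The next result is the reason why this cannot happen. For $1\le j<n$, let $\mathcal X_j$ be the open set of states whose exact shift lies in $(\mu_j^+,\mu_{j+1}^+)$. The exact shift always lies in $(\mu_1^+,\mu_n^+)$, so these sets contain every state whose exact step is nonresonant.

**Proposition 4.1** *The exact step $T_0$ is a volume-preserving diffeomorphism from each $\mathcal X_j$ onto $\mathcal X$.*

**Proof** First consider the dilation, which induces a diffeomorphism $D$ of $\mathcal X$. We use a Jacobian computation of the kind familiar for tridiagonal matrices [DE02]. Leave the eigenvalues unscaled, and introduce the monic polynomials

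$$p(z)=\det(zI-M),\qquad q(z)=p(z)\,v^T(zI-M)^{-1}v=\sum_iw_i\prod_{j\ne i}(z-\mu_j).$$

Let $\Delta=\prod_{i<j}(\mu_j-\mu_i)$. The map from $\mu$ to the coefficients of $p$ has Jacobian $\pm\Delta$. For fixed $\mu$, so does the map from $w$ to the coefficients of $q$. Since $K(M,v)^2=\Delta^2\prod_iw_i$, we have

$$\frac{dp\,dq}{K(M,v)^2\det M}=\frac{d\mu_1\cdots d\mu_n}{\mu_1\cdots\mu_n}\,\frac{dw_1\cdots dw_{n-1}}{w_1\cdots w_n}.\tag{4.1}$$

The dilation fixes $q$ and replaces $p$ by

$$p_+=p-cq=p+(e^\ell-1)\frac{p(0)}{q(0)}\,q.\tag{4.2}$$

This map has Jacobian $e^\ell$. It multiplies $\det M$ by $e^\ell$ and preserves $K$, so it preserves the measure (4.1). Up to a constant, that measure is the product of volume on $\mathcal X$ with $d\log\det M$. The dilation merely translates $\log\det M$, so $D$ preserves volume.

Now consider the shift, dropping the superscript on $\mu_i^+$. It fixes the eigenvalues and, up to normalization, adds $2\log|1-\tau/\mu_i|$ to $\log w_i$, where $\tau=\sum_iw_i\mu_i/\sum_iw_i$. In the logarithms of the weights, at a point where the weights sum to one, its derivative is $I+gh^T$ with

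$$g_i=\frac{-2}{\mu_i-\tau},\qquad h_i=w_i(\mu_i-\tau).$$

This matrix has determinant $1+h^Tg=-1$ and fixes the all-ones vector $\mathbf 1$. The induced map on $\mathcal X$ therefore has Jacobian $-1$.

Finally, a preimage of given weights $w'$ must have $w_i$ proportional to $w_i'\mu_i^2/(\mu_i-\tau)^2$. The requirement $\sum_iw_i(\mu_i-\tau)=0$ becomes $\sum_iw_i'\mu_i^2/(\mu_i-\tau)=0$, which has exactly one root in each interval $(\mu_j,\mu_{j+1})$. □

By (2.5), the conjectures in [BLO08] must at least exclude starting points of grade less than $n$. That restriction is not enough.

**Corollary 4.2** *For every $n\ge3$ and $\gamma\in(0,1)$, there are a matrix $A$ and a point $x_0$ of grade $n$ for which the exact line search gives $\kappa(A_k)\to\infty$ geometrically.*

**Proof** The disjoint nonempty open sets $\mathcal X_1,\ldots,\mathcal X_{n-1}$ cannot cover the connected space $\mathcal X$, so some exact step is resonant. It leads to grade $n-1\ge2$. Exact steps at grade two are never resonant, so the run never terminates, and (2.5) applies. □

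For the rest of this section, fix $\epsilon\in(0,1]$ and call an error *admissible* if $|\eta|<\epsilon$. We first show that errors can move the state in all directions. The maximal rank argument is standard in control theory; see [JS90].

**Lemma 4.3** *For every initial state $X$, there is a nonresonant run with admissible errors at which the map from the errors to the final state is a submersion.*

**Proof** Let $S_\tau$ multiply the weights by $(1-\tau/\mu_i)^2$ and renormalize them. Allowing arbitrary real nonresonant shifts, define

$$\Phi_k(\tau_1,\ldots,\tau_k)=S_{\tau_k}D\cdots S_{\tau_1}DX.$$

In the coordinates $(p,q)$, this is a rational map. Errors and shifts are related by a triangular local diffeomorphism, so admissible errors produce a nonempty open set of shift sequences. It therefore suffices to find any $k$ and any point at which $\Phi_k$ has rank $2n-2$.

Let $r$ be the largest rank attained by any $\Phi_k$. Near a point where it is attained, the image is an $r$-dimensional submanifold $Z_0$ through a state $Y_0$. For $j=1,2$, put $Z_j=D^jZ_0$ and $Y_j=D^jY_0$. By maximality, the map $(Y,\tau)\mapsto S_\tau Y$, for $Y\in Z_j$ and small $\tau$, has rank at most $r$. It is the identity when $\tau=0$. By the constant rank theorem, it sends a neighbourhood of $(Y_j,0)$ into $Z_j$.

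Thus $S_{s_1}\cdots S_{s_{n-1}}Y_j\in Z_j$ for all small $s_1,\ldots,s_{n-1}$. The derivative of its logarithmic weights with respect to $s_l$ is $(-2/(\mu_i-s_l))_i$, modulo $\mathbf 1$. For distinct $s_l$, these vectors and $\mathbf 1$ are independent, because a nonzero function $a_0+\sum_la_l/(z-s_l)$ has at most $n-1$ zeros. Letting $s\to0$, we see that the tangent space to $Z_j$ at $Y_j$ contains the space $F$ of all variations that fix the eigenvalues.

The tangent space to $Z_2$ therefore contains both $F$ and its image under the derivative of $D$. In (4.2), with $p$ fixed, the monic polynomial $q$ can be recovered smoothly from $p_+$. Hence that image projects onto all $n-1$ eigenvalue directions, and $r=2n-2$. □

We shall need to follow runs through resonances, so we return to pairs, now allowing $d=0$ in the final one. Fix a cyclic pair $(M_0,d_0)$. For $g\in G$ and admissible errors, let $\Psi_k(g,\eta_0,\ldots,\eta_{k-1})$ be the pair obtained in $k$ steps from $g(M_0,d_0)$. Call a pair *attainable at time $k$* if it is the value of $\Psi_k$ at a point where $\Psi_k$ is a submersion.

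These pairs form an open $G$-invariant set. The fibres of the projection from cyclic pairs to $\mathcal X$ are the orbits of $G$, so Lemma 4.3 shows that some cyclic pair is attainable.

**Lemma 4.4** *An admissible step from an attainable pair leads to a pair attainable one time unit later, provided the shift is not a dormant eigenvalue. The step may be resonant.*

**Proof** We show that the step is a submersion in $(M,d,\eta)$. The map $(M,d,\eta)\mapsto(M_+,d,\tau)$ is a local diffeomorphism. For fixed $M_+$, the derivative of $d_+$ with respect to $(d,\tau)$ has range

$$\operatorname{range}(I-\tau M_+^{-1})+\mathbf R\,M_+^{-1}d.$$

A nonzero vector $u$ orthogonal to this range would satisfy $M_+u=\tau u$ and $u^Td=0$. Then $Mu=\tau u$, and $\tau$ would be dormant. □

**Proposition 4.5** *From every cyclic pair, in any dimension $n\ge1$, some finite sequence of admissible errors produces a resonant step.*

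**Proof** If $n=1$, take $\eta=0$. Let $n\ge2$ and suppose there is no such sequence. Let $U$ be the set of states of pairs attainable with errors in $(-\epsilon/2,\epsilon/2)$. It is open and nonempty, and Lemma 4.4 gives $T_\eta U\subset U$ for $|\eta|<\epsilon/2$.

No error in $(-\epsilon,\epsilon)$ causes resonance at any stage of these runs. By (2.2), all their steps therefore have $\delta\ge1-\exp(-\epsilon/(2e^\ell+2))$. Corollary 3.3 shows that $\overline U$ is compact in $\mathcal X$. The bound on $\delta$ extends to $\overline U$, so the maps $T_\eta$ are continuous there.

Each connected component of $U$ lies in one $\mathcal X_j$. By Proposition 4.1, $T_0$ maps it into a component of at least the same volume. Since $U$ has finite volume, repeating this must eventually revisit a component. Hence there are components $U'$ and $U''$ of equal volume with $T_0U'\subset U''$. Then $T_0U'$ is dense in $U''$, and compactness gives $T_0\overline{U'}=\overline{U''}$.

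The connected set $\{T_\eta Y:Y\in U',\ |\eta|<\epsilon/2\}$ lies in $U$, and hence in $U''$. Thus

$$T_\eta\overline{U'}\subset\overline{U''}=T_0\overline{U'}\qquad(|\eta|<\epsilon/2).$$

Choose $Y\in\overline{U'}$ so that $T_0Y$ maximizes $w_1/w_n$ on $\overline{U''}$. The shift multiplies this ratio by

$$\left(\frac{\tau/\mu_1^+-1}{1-\tau/\mu_n^+}\right)^2,$$

which is strictly increasing for $\tau\in(\mu_1^+,\mu_n^+)$. So $T_\eta Y$ has a larger ratio for small $\eta>0$, a contradiction. □

Successive resonances lead to the exact minimizer. By narrowly missing it, the errors can restart the algorithm in any direction. This gives control over the matrix as well.

**Theorem 4.6** *Fix a cyclic initial pair, $\epsilon\in(0,1]$, and integers $h\ge1$ and $j$. For all $M$ in a dense open set of positive-definite matrices, every pair $(M,d)$ is attainable at a time congruent to $j$ modulo $h$.*

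**Proof** Suppose a pair of grade $m\ge1$ is attainable. Apply Proposition 4.5 on its Krylov space, stopping at the first resonance. Since attainable pairs form an open set, we may first perturb $M$ on $\mathcal K^\perp$ so that no dormant eigenvalue equals one of the shifts used. Lemma 4.4 then shows that a pair of grade $m-1$ is attainable. By induction, some pair $(M,0)$ is attainable. Whenever $(M,0)$ is attainable, openness and scaling make every $(M,d)$ attainable at the same time.

For $j$ modulo $h$, let $\Gamma_j$ be the closure of the open set of $\xi\in\mathbf R^n$ for which $(\operatorname{Diag}(e^{\xi_1},\ldots,e^{\xi_n}),0)$ is attainable at a time congruent to $j$. Some $\Gamma_j$ is nonempty, and each is invariant under adding multiples of $\mathbf 1$. It suffices to show that they all equal $\mathbf R^n$.

We use two moves. Lemma 4.4 justifies each for attainable matrices whose dormant eigenvalues avoid the shifts, and the conclusion extends to $\Gamma_j$ by continuity.

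For the first move, take $d=e_i$, the $i$th unit vector, and $\eta=0$. This multiplies the $i$th diagonal entry by $e^\ell$ and gives $d_+=0$. Making the move $h$ times for every index adds $h\ell\mathbf 1$ to $\xi$ in $nh$ steps, so each move can be undone by others. Hence

$$\xi\in\Gamma_j\iff\xi+\ell e_i\in\Gamma_{j+1}.\tag{4.3}$$

For the second move, suppose $\xi\in\Gamma_j$ and $\xi_1+\ell<\xi_2$. Take $d=e_1+se_2$ with $s>0$ small. By strict interlacing and (2.1), the active eigenvalues after the dilation are $e^{\xi_1+\ell-\psi}$ and $e^{\xi_2+\psi}$, where $\psi=\psi(s)$ is positive, continuous, and tends to zero with $s$. Choose the first of them as the shift. The required error tends to zero with $s$, so it is admissible. The new direction is an eigenvector for the second eigenvalue, and one exact step then gives $d=0$. Consequently

$$\xi+\ell(e_1+e_2)+\psi(e_2-e_1)\in\Gamma_{j+2}$$

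for all small $\psi>0$.

By (4.3), we can arrange $\xi_1+\ell<\xi_2$ beforehand and remove the multiples of $\ell$ afterwards. Thus every $\xi\in\Gamma_j$ has $\xi+\psi(e_2-e_1)\in\Gamma_j$ for all small $\psi\ge0$. Since $\Gamma_j$ is closed, this holds for all $\psi\ge0$. The same applies to every ordered pair of indices. Together with invariance along $\mathbf 1$ and (4.3), this gives $\Gamma_j=\mathbf R^n$ for all $j$. □

## 5 Conditioning and speed

We now assume a random line search. Resonance has probability zero, so from a cyclic pair the states $X_k$ form a Markov chain on $\mathcal X$. Its kernel $P$ depends only on $n$, $\gamma$ and the error distribution. The quadratic enters only through $X_0$.

We use the following facts [MT93, Chapters 15–17]. Suppose a chain is irreducible and aperiodic, and a finite function $\widetilde W\ge1$ with petite sublevel sets satisfies $P\widetilde W\le\lambda\widetilde W+C$ for some $\lambda<1$. Then the chain is positive Harris recurrent, its unique stationary distribution $\pi$ integrates $\widetilde W$, and

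$$\|P^k(X,\cdot)-\pi\|_{TV}\le C'\,\widetilde W(X)\beta^k\tag{5.1}$$

for some $C'$ and $\beta<1$. From every initial state, time averages of bounded measurable functions converge almost surely to their $\pi$-averages. Any random variable invariant under the time shift is almost surely a constant, the same for all initial states.

**Proposition 5.1** *For every $\theta\in(0,1)$, these hypotheses hold for $X_k$, with $\widetilde W$ between two positive multiples of $W=\exp(\theta\mathcal E/n)$.*

**Proof** Apply Lemma 4.3 and the implicit function theorem, with the initial state as a parameter. Every state then has a neighbourhood $O$ such that, for some $k$, some $a>0$ and some nonempty open set $O'$,

$$P^k(Y,\cdot)\ge a\operatorname{vol}(\,\cdot\cap O')\qquad\text{for all }Y\in O.$$

Thus $O$ is a small set. By Theorem 4.6, the chain enters $O$ with positive probability from every state, at a time in any prescribed residue class. It is therefore irreducible and aperiodic. A compact set is covered by finitely many small sets, and so is petite [MT93, Proposition 5.5.5]. This includes the sublevel sets of $W$.

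The matrix $M_+$ does not depend on the current error, and by (2.2) the conditional density of $\log\tau$ is uniformly bounded. Hence $\mathbf E(\delta_k^{-\theta}\mid\eta_0,\ldots,\eta_{k-1})\le C_\theta$ for some constant $C_\theta$. Proposition 3.1 gives $PW\le C_2W$ for a constant $C_2$.

Choose $b$ in Proposition 3.2 with $C_\theta e^{-\theta b/n}\le\frac12$. Successive conditioning gives $P^NW\le\frac12W$ where $\mathcal E\ge\mathcal E_*$, and therefore $P^NW\le\frac12W+C_3$ everywhere. The function $\widetilde W=\sum_{j=0}^{N-1}2^{j/N}P^jW$ is comparable to $W$ and satisfies

$$P\widetilde W\le2^{-1/N}(\widetilde W+2C_3).$$

By (3.1), a constant multiple of it is at least one. □

It remains to show that large condition numbers occur often enough.

**Proposition 5.2** *As $L\to\infty$, the stationary distribution satisfies*

$$\pi(\log\kappa>L)\ge\exp\Big(-\frac{n-1}{2\ell}L^2-O(L)\Big).$$

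**Proof** Let $\phi$ be the tangent of the angle between $v$ and the eigenspace of $\mu_n$, so that $w_n=1/(1+\phi^2)$. We first claim that, for some $a>0$ and all small $\zeta>0$,

$$\pi(\kappa\le2,\ \phi\le\zeta)\ge a\zeta^{n-1}.\tag{5.2}$$

By Theorem 4.6, from any state $X$ we can attain, at some time $k$, a pair with distinct eigenvalues, $\kappa<2$ and $\phi=0$. In any neighbourhood of that pair, the set where $\phi\le\zeta$ has Lebesgue measure at least a constant times $\zeta^{n-1}$. The map $\Psi_k$ is a submersion there, and $\kappa$ and $\phi$ do not depend on $g\in G$. So there is $a'>0$ with

$$P^k(X,\{\kappa\le2,\ \phi\le\zeta\})\ge a'\zeta^{n-1}\qquad(0<\zeta\le a').$$

Taking $a'$ rational, some choice of $k$ and $a'$ works for a set of $X$ of positive $\pi$-measure. Stationarity gives (5.2).

Now start with $\kappa_0\le2$, and suppose the first $N$ errors lie in $(-\epsilon,-\epsilon/2)$. This event has probability $e^{-O(N)}$. Consider one such step, with $\phi\le1$. The dilation does not increase $\phi$, because the largest eigenvalue of $M+svv^T$ is convex in $s$ and its derivative is the corresponding weight. Also,

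$$\mu_n^+-\tau\ge\frac\epsilon2\,v^TMv\ge\frac\epsilon4\,\mu_n\ge\frac\epsilon4e^{-\ell}\mu_n^+,$$

while $|1-\tau/\mu_i^+|\le\kappa_+$ for every $i$. Hence $\phi_+\le(4e^\ell/\epsilon)\,\kappa_+\phi$.

Since $\kappa_k\le2e^{k\ell}$, induction shows that, for a suitable constant $C$,

$$\phi_0\le\exp(-\ell N^2/2-CN)\quad\Longrightarrow\quad\kappa_k\phi_k^2\le1/N\ \text{ for all }k\le N.$$

In that case each of the $N$ steps satisfies

$$\mu_n^+\ge\frac1{v^TM_+^{-1}v}=\frac{e^\ell}{v^TM^{-1}v}\ge\frac{e^\ell\mu_n}{1+\kappa\phi^2}\ge e^{\ell-1/N}\mu_n.$$

Over the whole run, $\mu_n$ grows by a factor of at least $e^{N\ell-1}$. The determinant grows by $e^{N\ell}$ and no eigenvalue decreases, so $\mu_1$ grows by a factor of at most $e$. Thus $\log\kappa_N\ge N\ell-2$. Stationarity and (5.2) now give

$$\pi(\log\kappa\ge N\ell-2)\ge\exp\big(-(n-1)\ell N^2/2-O(N)\big).$$

Take $N=\lceil(L+3)/\ell\rceil$. □

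**Proof of Theorem 2.1** (a) Let $\nu_n$ be the distribution of $\log\kappa$ under $\pi$. Convergence follows from (5.1), and the lower tail bound is Proposition 5.2. The drift inequality gives $\sup_k\mathbf EW(X_k)<\infty$. By (3.1) and Markov's inequality, for large $L$ and all $k$,

$$\mathbf P(\log\kappa_k>L)\le C(X_0,\theta)\exp\Big(-\theta\Big(\frac{L^2}{8\ell}-\frac{nL}2\Big)\Big).\tag{5.3}$$

Letting $k\to\infty$, and noting that $\theta<1$ is arbitrary, gives the upper tail bound. The estimate also makes every power of $\kappa_k$ uniformly integrable, so the moments converge.

(b) The upper limit is invariant under the time shift, so it is almost surely a constant $\sigma_n$ independent of $X_0$. The Borel–Cantelli lemma and (5.3) give $\sigma_n\le\sqrt{8\ell}$.

For the lower bound, let $0<\sigma<\sqrt{2\ell/(n-1)}$. Choose $a>0$ with $(1+a)(n-1)\sigma^2<2\ell$, and put $k_j=\lceil j^{1+a}\rceil$. Given the past up to time $k_{j-1}$, the probability that $\log\kappa_{k_j}>\sigma\sqrt{\log k_j}$ is at least

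$$\pi\big(\log\kappa>\sigma\sqrt{\log k_j}\,\big)-C'\,\widetilde W(X_{k_{j-1}})\,\beta^{k_j-k_{j-1}}.$$

The first terms have a divergent sum, by Proposition 5.2. The second terms have summable expectations, and hence an almost surely finite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many of these events occur almost surely. Thus $\sigma_n\ge\sigma$.

(c) Restrict the iteration to the Krylov space. The logarithm of the restricted condition number is $o(k)$, by (b) if $m\ge2$ and trivially if $m=1$. So every active eigenvalue has logarithm $k\ell/m+o(k)$, while the dormant ones are constant.

(d) By the same restriction, we may assume $m=n$. If $n=1$, then $f_+/f=\eta^2$, and the law of large numbers gives $\varrho_1=\exp(\mathbf E\log\eta^2)$.

Otherwise, write $\log(f_{k+1}/f_k)=u(X_k,\eta_k)$ and $\bar u(X)=\mathbf E\,u(X,\eta)$. By (2.3), $2\log|\eta|\le u<0$. The errors have a bounded density, so $\bar u$ is bounded and negative, and the martingale differences $u(X_k,\eta_k)-\bar u(X_k)$ have bounded second moments. Their averages tend to zero almost surely. Hence

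$$\frac1k\log f(x_k)\to\int\bar u\,d\pi\in(-\infty,0),$$

and $\varrho_n$ is the exponential of this integral. □

## 6 Concluding Remarks

With a random line search and generic data, the self-correction observed in [BLO08] is complete, in that the limiting distribution retains no trace of the initial conditioning. It does not prevent rare, arbitrarily large excursions. In particular, the boundedness proved there for $n=2$ and $\gamma=1/2$ does not survive arbitrarily small random errors.

We have not decided whether, with a perfectly exact line search and $n\ge3$, the condition numbers are bounded for almost all data. Corollary 3.3 gives a sufficient condition for boundedness, and Proposition 4.5 shows that no bound can be robust to small errors. The values of $\varrho_n$ and $\sigma_n$ are also open. Finally, it is natural to ask whether $\varrho_n$ governs the method near nondegenerate minimizers of general smooth functions. Coupling with a quadratic model, as in [Gis26] for evolution strategies, may be a way to approach that question.
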